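# Optimal Policy Targeting with Treated-Unit Microdata and Aggregate Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subgroup effects of a universal policy can be studied by combining microdata from the treated jurisdiction with an average effect from aggregate comparisons. This article asks whether such an evaluation can determine who should receive the policy. Under conditional relative parallel trends, the welfare of a targeting rule is identified if and only if the rule treats the same share of every covariate stratum. The distribution of effects has a sharp lower bound in convex order, obtained by averaging within-stratum quantile functions, and this bound gives the maximin rule at every cost. For bounded trends and continuous covariates, I derive the maximin and minimax-regret rules explicitly, even though the aggregate links the strata. Each shifts a reference treatment share by a common amount, subject to censoring. The two rules converge as the bounds widen.

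## 1. Introduction

A reform introduced for an entire jurisdiction may later have to be narrowed. A subsidy can be means-tested, or a free service reserved for priority groups. The evaluation of the original reform is then the natural evidence on whom to keep covering. Often that evaluation has individual data for the treated jurisdiction and only aggregate outcomes elsewhere.

Bonander (2026) studies identification in this setting, allowing untreated trends to vary freely with covariates. One aggregate effect then identifies subgroup effects standardized to a common covariate distribution, but generally not the average effect among a subgroup's actual members. Targeting is one motivation for that analysis, yet a rule that selects a subgroup reaches its actual members. This leaves open which rules the design can evaluate and which rule it should recommend.

Work on treatment choice usually starts from identified conditional effects (Manski, 2004; Athey and Wager, 2021). Under partial identification, Manski (2007) derives the minimax-regret allocation for a single group, and Stoye (2012) and Yata (2021) obtain exact finite-sample rules in other problems. D'Adamo (2023) and Ben-Michael (2025) develop individualized rules when the identified set is rectangular, meaning that it separates across covariate values. Kallus and Zhou (2021) allow a normalization that links observations, but evaluate improvement over a baseline and optimize numerically. The identified set here is not rectangular. Subgroups in a covariate stratum share one unknown trend, and the aggregate restricts the average of these trends.

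In this paper, I solve the targeting problem for this design. With unrestricted trends, a rule can be evaluated exactly when it satisfies demographic parity in the adjustment covariates. The best such rule gives priority by within-stratum rank, and the effects at these ranks form the sharp lower bound on effect heterogeneity. I also characterize the collections of additional aggregates for which one priority list remains optimal at every cost. With bounded trends, I show that the maximum regret of any rule equals a constant minus its guaranteed improvement over Manski's allocation applied cell by cell. This identity gives an explicit minimax-regret rule for any finite collection of aggregates. It is exact for continuous covariates and has an explicit error bound for discrete ones, where the exact problem is NP-hard.

Several ingredients come from other fields. Averaged quantile functions are one-dimensional Wasserstein barycenters (Agueh and Carlier, 2011). They describe optimal prediction and choice when parity is imposed as a constraint (Chzhen et al., 2020; Le Gouic et al., 2020; Strack and Yang, 2024), whereas here parity follows from missing information. Frankel (2014) and Blum and Stangl (2020) find other settings in which quotas or fairness constraints protect against unknown bias. Munro et al. (2025) similarly restrict targeting to rules that leave equilibrium prices unchanged.

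Section 2 contains the identification and optimality results. Section 3 considers estimation and inference, Section 4 gives numerical illustrations, and Section 5 discusses the scope of the results.

## 2. Setup and identification

### 2.1 A two-group illustration

Suppose that half of the population is young and half is old. Three quarters of the young and one quarter of the old have low education. The observed pre–post changes for low and high education are 10 and 4 among the young, and 8 and 2 among the old. The average change is 6. If the aggregate effect is 4, the untreated changes must be $2+b$ for the young and $2-b$ for the old, with $b$ unknown. The age-standardized effects are 7 for low education and 1 for high education.

Let the policy cost 5 per recipient. Keeping it for the low-education group looks attractive, but the net benefit per member of the population is
$$
\tfrac38(3-b)+\tfrac18(1+b)=\tfrac14(5-b),
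$$
which can take any value. Keeping it for one quarter of each age group, all with low education, gives
$$
\tfrac18(3-b)+\tfrac18(1+b)=\tfrac12
$$
for every $b$. No rule can guarantee more, because at $b=3$ even a planner who knew every effect would gain only $1/2$.

### 2.2 Identification of welfare

I follow the notation of Bonander (2026). Let $Z$ contain the characteristics of interest and $X$ the covariates on which untreated trends may depend. I call a value of $X$ a *stratum* and a value of $(Z,X)$ a *cell*. Let $\mu_t^a(z,x)$ be the cell mean in period $t\in\{0,1\}$ under exposure $a\in\{0,1\}$. The conditional effect is $\tau=\mu_1^1-\mu_1^0$ and the observed change is $\Delta=\mu_1^1-\mu_0^0$. The symbols $\mathbb E$ and $\Pr$ refer to the period-1 target distribution $F^\star_{X,Z}$, and $\bar\Delta=\mathbb E[\Delta]$.

**Assumption 1 (Overlap and conditional relative parallel trends).** The target distribution is absolutely continuous with respect to the period-0 distribution of $(X,Z)$, and $\mu_1^0(z,x)-\mu_0^0(z,x)=m(x)$ for an integrable function $m$.

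**Assumption 2 (Aggregate identification).** The comparison jurisdictions identify $\bar\tau=\mathbb E[\tau]$ and provide no other information about the treated jurisdiction's untreated outcomes.

Standardization overlap is not assumed, so a subgroup may be absent from some strata. Write $\delta=\bar\Delta-\bar\tau$ for the average untreated change. Until Section 2.5, outcomes are unbounded. The identified set of effect functions is then
$$
\{\tau_m=\Delta-m:\ m\in\mathcal M\},\qquad \mathcal M=\{m:\ \mathbb E[m(X)]=\delta\}.
$$
Every $m\in\mathcal M$ is compatible with the data, since one can set $Y_1(0)=Y_1(1)-\tau_m(Z,X)$.

Using these effects to assess a narrower policy requires a further assumption.

**Assumption 3 (Individual assignment).** Exposure can be assigned individually at a known cost $c$ in outcome units, and its effect on a person does not depend on who else is exposed.

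A *rule* $\pi(z,x)\in[0,1]$ is a probability of treatment. Its *share* in stratum $x$ and its *welfare* are
$$
s_\pi(x)=\mathbb E[\pi\mid X=x],\qquad W(\pi,m)=\mathbb E[\pi(\tau_m-c)].
$$

**Proposition 2.1 (Identification of welfare).** *Under Assumptions 1–3, $W(\pi,m)-W(\pi',m)$ is identified if and only if $s_\pi(X)-s_{\pi'}(X)$ is almost surely constant. Otherwise its identified set is the real line. In particular, the welfare of $\pi$ is identified if and only if its share is constant.*

*Proof.* See Appendix A.

Proposition 2.1 is an instance of the geometry of policy rankings in Kasy (2016). A constant share is the condition known as demographic parity. A rule based on $Z$ alone will typically violate it when subgroup composition differs across strata.

The proposition also gives standardized effects a policy interpretation. Suppose that $\Pr(Z=z\mid X)\ge\kappa>0$, and treat members of subgroup $z$ with probability $\kappa/\Pr(Z=z\mid X)$. This rule has constant share $\kappa$ and welfare $\kappa\{\tau^S(z)-c\}$, where $\tau^S(z)$ is the standardized effect. It is generally not the best rule with a constant share.

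### 2.3 Standardization by rank

Within a stratum, observed changes and effects have the same ordering. Let $F_x$ be the distribution function of $\Delta$ given $X=x$ and $Q_x$ its left-continuous inverse. With an independent uniform variable $\xi$ to break ties, define the *rank*
$$
R=F_X(\Delta-)+\xi\{F_X(\Delta)-F_X(\Delta-)\}.
$$
Given $X$, the rank is uniform on $(0,1)$ and $\Delta=Q_X(R)$ almost surely (Rüschendorf, 2009). The *rank rule* with share $s$ is $\Pr\{R>1-s(X)\mid Z,X\}$. Define
$$
q(r)=\bar\tau+\mathbb E[Q_X(r)]-\bar\Delta,\qquad G(c)=\int_0^1\{q(r)-c\}_+\,dr. \tag{1}
$$
Both functions are identified. Write $A\le_{\rm cx}B$ if $\mathbb E f(A)\le\mathbb E f(B)$ for every convex $f$.

**Proposition 2.2 (Sharp bound on heterogeneity and the maximin rule).** *Under Assumptions 1 and 2, the following hold.*

*(i) For every $m\in\mathcal M$, $\mathbb E[\tau_m\mid R]=q(R)$.*

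*(ii) For every $c$, $\min_{m\in\mathcal M}\mathbb E(\tau_m-c)_+=G(c)$. Moreover, $q(R)\le_{\rm cx}\tau_m$ for all $m\in\mathcal M$, and every integrable $A$ with this property satisfies $A\le_{\rm cx}q(R)$.*

*(iii) Under Assumption 3, the rank rule $\pi_c^*$ with constant share $\kappa_c=\Pr\{q(R)>c\}$ has welfare $G(c)$ for every $m\in\mathcal M$ and maximizes $\inf_{m\in\mathcal M}W(\pi,m)$.*

*(iv) For a given $m\in\mathcal M$, $\mathbb E(\tau_m-c)_+=G(c)$ for all $c$ if and only if $\tau_m$ is independent of $X$.*

*Proof.* See Appendix A.

Proposition 2.2 shows that the people at a given rank form a subgroup whose own average effect is identified. These effects average to $\bar\tau$, which standardized effects need not do. In Section 2.1, $q$ equals 1 on the bottom quarter of ranks, 4 on the middle half and 7 on the top quarter. At a cost of 3, the maximin rule therefore treats two thirds of the old with high education, although the standardized effect for high education is only 1.

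Part (ii) also gives the sharp bound for individual effects. Individual effects dominate their conditional means in convex order (see Kallus, 2023), and the two coincide in the construction of Section 2.2. Thus the evidence establishes that some people were harmed exactly when $q(r)<0$ for some $r$.

The quantity $\mathbb E(\tau_m-c)_+$ is the welfare of a planner who knows the effects. By part (iv), the maximin rule matches this planner whenever effects have the same distribution in all strata, however much untreated trends differ. Its optimality does not rest on extreme trends either. It remains maximin over any subset of $\mathcal M$ that contains a minimizer in part (ii). When $q(r)=c$, one such minimizer is $m(x)=Q_x(r)-c$, which varies across strata only as much as a quantile of the observed changes.

### 2.4 Covariate-specific aggregate effects

Comparison jurisdictions may also report outcomes by age, sex or other functions of $X$. Let $h(X)\in\mathbb R^L$ collect the constant and the indicators of the reported categories. Suppose that the aggregate analyses identify $\mathbb E[h\tau]$, so that $\mathcal M$ consists of the trends with the implied value of $\mathbb E[hm]$. Let $V$ be the linear span of the components of $h$.

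The rules $\pi_c^*$ follow one priority list, because raising the cost only removes people from treatment. Say that a problem *admits a priority list* if maximin rules can be chosen to be pointwise nonincreasing in $c$.

**Proposition 2.3 (Additional aggregates and priority lists).** *Fix a finite set of strata, each with positive probability, and the space $V$. Maintain Assumptions 1 and 3.*

*(i) The welfare of $\pi$ is identified if $s_\pi\in V$. Otherwise its identified set is the real line.*

*(ii) The problem admits a priority list for every target distribution on these strata, all observed changes and all aggregate effects if and only if $V$ is the space of functions constant on the classes of a single partition.*

*Proof.* See Appendix A.

Proposition 2.3 distinguishes joint from separate tabulations. With effects for joint age–sex categories, Proposition 2.2 applies within each category. With one table by age and another by sex, shares must be additive in age and sex. There are then data for which raising the cost forces every maximin rule to treat more people in some stratum.

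### 2.5 Using bounds on untreated trends

For a binary outcome, $m(x)$ lies between $-\operatorname{ess\,inf}_z\mu_0^0(z,x)$ and $1-\operatorname{ess\,sup}_z\mu_0^0(z,x)$. Pretreatment waves may support tighter bounds around an extrapolated trend. The next assumption replaces Assumption 2. It covers both cases and allows the aggregates to be known only up to a region.

**Assumption 4 (Bounded trends).** For bounded functions $l<u$, a bounded function $h$ with values in $\mathbb R^L$, and a compact convex set $\mathcal A$,
$$
\mathcal M=\{m:\ l\le m\le u,\ \ \mathbb E[hm]\in\mathcal A\}.
$$
Some $m^\dagger$ with $l<m^\dagger<u$ has $\mathbb E[hm^\dagger]$ in the relative interior of $\mathcal A$.

A single known aggregate corresponds to $h=1$ and $\mathcal A=\{\delta\}$. The shares of a stratum that certainly benefit and that may benefit, net of cost, are
$$
\underline s(x)=\Pr\{\Delta-c>u(x)\mid X=x\},\qquad \overline s(x)=\Pr\{\Delta-c\ge l(x)\mid X=x\}.
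$$

*Guaranteed improvements.* Let $\pi_0$ be a reference rule with share $a(x)$. The improvement that $\pi$ guarantees is
$$
I(\pi,\pi_0)=\inf_{m\in\mathcal M}\{W(\pi,m)-W(\pi_0,m)\}.
$$
Taking $\pi_0=0$ gives the maximin criterion, while $\pi_0=1$ compares $\pi$ with the universal policy. Define
$$
\phi_x(t)=\mathbb E[(\Delta-c-t)_+\mid X=x],\qquad H_x(y)=\min_{l(x)\le t\le u(x)}\{\phi_x(t)+yt\},
$$
and the concave function
$$
\Gamma_a(\lambda)=\mathbb E\big[H_X\{a(X)+\lambda^{\mathsf T}h(X)\}\big]-\max_{d\in\mathcal A}\lambda^{\mathsf T}d,\qquad \lambda\in\mathbb R^L.
$$

**Proposition 2.4 (Optimal guaranteed improvement).** *Under Assumptions 1, 3 and 4, $\Gamma_a$ has a maximizer. For any maximizer $\lambda$, the rank rule with share*
$$
s(x)=\operatorname{median}\{\underline s(x),\ a(x)+\lambda^{\mathsf T}h(x),\ \overline s(x)\} \tag{2}
$$
*maximizes $I(\pi,\pi_0)$ over all rules. The maximum is $\Gamma_a(\lambda)-\mathbb E[\pi_0(\Delta-c)]$.*

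*Proof.* See Appendix A.

With one aggregate, equation (2) changes the reference share by the same number of percentage points in every stratum. It departs from this common shift only to include those who certainly benefit and exclude those who certainly do not. Each additional aggregate adds one coefficient, regardless of the number of strata.

*Minimax regret.* The maximum regret of a rule is
$$
\operatorname{Reg}(\pi)=\sup_{m\in\mathcal M}\{\mathbb E(\tau_m-c)_+-W(\pi,m)\}.
$$
This maximizes a convex function over a set that does not separate across strata. If each cell were considered in isolation, the allocation of Manski (2007) and its total regret would be
$$
\pi^\circ=\operatorname{median}\Big\{0,\ \frac{\Delta-c-l}{u-l},\ 1\Big\},\qquad K=\mathbb E[\pi^\circ(1-\pi^\circ)(u-l)].
$$
Let $\eta$ be one quarter of the sum of the $L$ largest values of $\Pr(X=x)\{u(x)-l(x)\}$. Thus $\eta=0$ when $X$ has no atoms, as when it has a continuously distributed component.

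**Proposition 2.5 (Minimax regret).** *Under Assumptions 1, 3 and 4, the following hold.*

*(i) Every rule satisfies*
$$
\operatorname{Reg}(\pi)\le K-I(\pi,\pi^\circ)\le\operatorname{Reg}(\pi)+\eta. \tag{3}
$$

*(ii) The rank rule (2) with $a=s_{\pi^\circ}$ has maximum regret within $\eta$ of the minimum. If $X$ has no atoms, it is a minimax-regret rule, with regret $K+\mathbb E[\pi^\circ(\Delta-c)]-\Gamma_a(\lambda)$.*

*(iii) With finitely many strata, computing the minimax regret exactly is NP-hard, even for $L=1$.*

*Proof.* See Appendix A.

Proposition 2.5 gives a three-step rule. The planner computes the share that Manski's allocation would treat in each stratum, shifts and censors it as in (2), and assigns the resulting places to the highest ranks. No randomization is needed when observed changes are continuously distributed within strata. Because (3) holds for each rule separately, the reduction also applies to restricted classes, such as rules that may not use $X$.

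The error $\eta$ is small when strata are small. With one aggregate, bounds ten points wide and no stratum above 2 percent of the population, it is at most 0.05 points.

The maximin and minimax-regret criteria often disagree sharply. In this design, they agree in the limit of weak restrictions on trends.

**Proposition 2.6 (Agreement under wide bounds).** *Maintain Assumptions 1, 3 and 4 with $h=1$, $\mathcal A=\{\delta\}$, $l=\delta-M$ and $u=\delta+M$. Suppose that $|\Delta-c-\delta|<M$ and $\Pr\{q(R)=c\}=0$. Let $\omega$ be the difference between the essential supremum and infimum of $\mathbb E[\Delta\mid X]$. Then the rule $\pi_M$ of Proposition 2.5(ii) satisfies*
$$
\mathbb E|\pi_M-\pi_c^*|\le\frac{\omega}{2M}.
$$

*Proof.* See Appendix A.

## 3. Estimation and inference

### 3.1 Estimation

Suppose that the target composition $F^\star_{X,Z}$ is known, for example from a population register. Let $\widehat\pi$ be the rule of Proposition 2.2 computed from estimates $\widehat\Delta$ and $\widehat{\bar\tau}$, with $\bar\Delta$ replaced by $\mathbb E[\widehat\Delta]$. Expectations hold the estimates fixed. Write $\varepsilon=\widehat\Delta-\Delta$.

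**Proposition 3.1 (Loss from estimation).** *Under Assumptions 1–3, $\widehat\pi$ has a constant share and, for every $m\in\mathcal M$,*
$$
0\le G(c)-W(\widehat\pi,m)\le|\widehat{\bar\tau}-\bar\tau|+\mathbb E\big|\varepsilon-\mathbb E[\varepsilon\mid X]\big|.
$$

*Proof.* See Appendix A.

Estimation error therefore never makes the rule's welfare unidentified, and errors that depend only on $X$ have no effect. If composition is also estimated, the true share need not be exactly constant. A bound $|m-\delta|\le M$ then limits the unidentified part of welfare to $M\,\mathbb E|s_{\widehat\pi}(X)-\kappa|$ for any constant $\kappa$.

### 3.2 Inference

A rule with constant share $\kappa$ has welfare
$$
W=\kappa(\bar\tau-c)+\mathbb E\big[\pi(\Delta-\mathbb E[\Delta\mid X])\big]=\kappa(\bar\tau-c)+\mathbb E[(\pi-\kappa)\Delta]. \tag{4}
$$
The last term is a within-jurisdiction contrast with weights bounded by one. For a rule chosen on independent data, confidence limits for the two terms can be added using Bonferroni's inequality, as in Bonander (2026). The resulting lower limit also applies to $G(c)$, even if the estimated ranking is poor.

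Under bounded trends, $\mathcal A$ can be a confidence region from the aggregate analyses. Treating the microdata quantities as known, the guarantees in Propositions 2.4 and 2.5 then hold whenever that region covers the truth.

## 4. Numerical illustrations

Let $X$ and $Z$ be independent and uniform on $[-1,1]$, with $\Delta-c=\tfrac14+\tfrac12X+Z$. Suppose that $|m|\le2$ and $\mathbb E[m]=0$. A rank rule with share $\kappa+\beta x$ has
$$
\mathbb E[\pi(\Delta-c)]=\kappa(\tfrac54-\kappa)+\tfrac13\beta(\tfrac12-\beta).
$$
Any rule with this share has worst-case welfare $\mathbb E[\pi(\Delta-c)]-|\beta|$. By (3), its maximum regret is $\tfrac98-\mathbb E[\pi(\Delta-c)]+|\beta-\tfrac18|$. Table 1 evaluates these expressions.

**Table 1.** Performance of five rules

| Rule | Share | Worst-case welfare | Maximum regret |
|---|---|---|---|
| Universal policy | $1$ | 0.250 | 1.000 |
| Best rule if trends are equal across strata | $5/8+x/4$ | 0.161 | 0.839 |
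| Cell-by-cell allocation $\pi^\circ$ | $9/16+x/8$ | 0.120 | 0.880 |
| Maximin | $5/8$ | 0.391 | 0.859 |
| Minimax regret | $5/8+x/8$ | 0.281 | 0.719 |

The two rules that ignore the structure of the identified set guarantee less than the universal policy. The minimax-regret rule improves on both of them, and on the universal policy, under both criteria.

For the Massachusetts health reform, Bonander (2026) estimates an overall coverage effect of 4.64 percentage points and a standardized effect of 7.85 points for the lowest education group. Age and sex differ across education groups, so these estimates do not determine the welfare of keeping the reform for that whole group. If the group makes up at least a fraction $\kappa$ of every age–sex stratum, the point estimates do imply $G(c)\ge\kappa(7.85-c)$. Computing $q$ would require the survey microdata, which I have not reanalyzed.

## 5. Discussion

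Aggregate comparisons can guide targeting even when subgroup-average effects are unidentified. The microdata determine who comes first within each stratum, and the aggregate determines how far down the list to go. Treating different strata at different rates requires additional aggregates or restrictions on trends, and equation (2) states how that information should be used.

The welfare results require individual assignment without spillovers, which is doubtful for reforms that operate through market prices. The bound on the effect distribution does not require it. The optimality results also take the within-jurisdiction quantities as known, and I do not claim finite-sample optimality for the estimated rule.

## Appendix A. Proofs

*Technical conventions.* Covariates take values in standard Borel spaces, conditional distributions are regular, and $\Delta$ and its estimate are integrable. Statements about functions hold almost surely. I write $D=\Delta-c$, so that
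$$
W(\pi,m)=\mathbb E[\pi D]-\mathbb E[s_\pi m].
$$
For integrable variables, $A\le_{\rm cx}B$ if and only if their means agree and $\mathbb E(A-c)_+\le\mathbb E(B-c)_+$ for every $c$ (Shaked and Shanthikumar, 2007, Theorem 3.A.1).

**Proof of Proposition 2.1.** Let $g=s_\pi-s_{\pi'}$. The welfare difference is $\mathbb E[(\pi-\pi')D]-\mathbb E[gm]$. If $g$ is constant, then $\mathbb E[gm]=g\delta$ throughout $\mathcal M$. Otherwise, $m_t=\delta+t(g-\mathbb E g)$ belongs to $\mathcal M$ for every real $t$, and $\mathbb E[gm_t]=\delta\,\mathbb E g+t\operatorname{Var}(g)$ takes every real value. Setting $\pi'=0$ gives the last statement. ∎

**Proof of Proposition 2.2.** The bound $|Q_x(r)|\le\mathbb E[|\Delta|\mid X=x]/\min(r,1-r)$ shows that $q$ is finite. It is nondecreasing and, by dominated convergence, left-continuous.

(i) Since $R$ is independent of $X$ and $\tau_m=Q_X(R)-m(X)$,
$$
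\mathbb E[\tau_m\mid R=r]=\mathbb E[Q_X(r)]-\delta=q(r).
$$

(ii) Jensen's inequality and part (i) give $q(R)\le_{\rm cx}\tau_m$, and hence $\mathbb E(\tau_m-c)_+\ge G(c)$. To attain equality, I use the allocation of a threshold across quantiles familiar from comonotonic sums (Dhaene et al., 2002).

Suppose that $0<\kappa_c<1$ and put $r=1-\kappa_c$. Then $q(r)\le c\le q(r+)$. Choose $\theta\in[0,1]$ with $(1-\theta)q(r)+\theta q(r+)=c$, and set
$$
m_c(x)=(1-\theta)Q_x(r)+\theta Q_x(r+)-c.
$$
This function has mean $\delta$. The variable $\tau_{m_c}-c$ is nonnegative when $R>r$ and nonpositive when $R\le r$. By part (i),
$$
\mathbb E(\tau_{m_c}-c)_+=\mathbb E[(\tau_{m_c}-c)\mathbf 1\{R>r\}]=G(c).
$$
If $\kappa_c=0$, then $q(1-)\le c$, so $Q_X(1-)$ is integrable by monotone convergence. The choice $m_c=Q_X(1-)-q(1-)$ has mean $\delta$ and gives $\tau_{m_c}\le c$, so both sides are zero. If $\kappa_c=1$, the choice $m_c=Q_X(0+)-q(0+)$ similarly gives $\tau_{m_c}\ge c$, so both sides equal $\bar\tau-c$.

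Finally, if $A\le_{\rm cx}\tau_m$ for all $m\in\mathcal M$, then $\mathbb E A=\bar\tau$ and $\mathbb E(A-c)_+\le\mathbb E(\tau_{m_c}-c)_+=G(c)$ for each $c$. Hence $A\le_{\rm cx}q(R)$.

(iii) By part (i), $W(\pi_c^*,m)=\mathbb E[(\tau_m-c)\mathbf 1\{q(R)>c\}]=G(c)$. Every rule satisfies $W(\pi,m_c)\le\mathbb E(\tau_{m_c}-c)_+=G(c)$.

(iv) Equality for every $c$ means that $\tau_m$ and $q(R)$ have the same distribution. Conditional Jensen's inequality is then an equality for the strictly convex function $\sqrt{1+t^2}$. This forces $\tau_m=q(R)$, which is independent of $X$. Conversely, if $\tau_m$ is independent of $X$, its conditional quantile function $Q_x-m(x)$ is the same for almost every $x$ and therefore equals its average $q$. ∎

**Proof of Proposition 2.3.** (i) The set $\mathcal M$ is a translate of the orthogonal complement of $V$ under the inner product $\mathbb E[fg]$. The linear function $m\mapsto\mathbb E[s_\pi m]$ is constant on it if $s_\pi\in V$, and takes every real value otherwise.

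(ii) If $V$ corresponds to a partition, the problem separates across its classes. Proposition 2.2 supplies nested rules in each class.

For the converse, call a nonzero vector of $V$ *elementary* if its support is minimal. Every nonzero $f\in V$ is a sum of elementary vectors, each having the sign of $f$ wherever it is nonzero (Rockafellar, 1969, Theorem 1). Suppose that no elementary vector takes both signs. The nonnegative terms in this sum then add to $f_+$, so $V$ is closed under pointwise maxima and minima. Since $V$ contains the constants, it contains $\mathbf 1\{f>t\}=\min\{1,N(f-t)_+\}$ for large $N$. It is therefore the space of functions constant on the classes of the partition that it generates.

If $V$ is not of this form, it consequently contains an elementary vector $e$ with both signs. Let $S$ be its support. By minimality, every vector of $V$ that vanishes outside $S$ is a multiple of $e$. Choose positive stratum probabilities $p_x$ with $\mathbb E[e]>0$, and let $Z$ take the values $\pm1$ with equal probability in each stratum. Set $\Delta=2$ on $S$ and $\Delta=2+NZ$ elsewhere, with aggregates generated by $m=0$.

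By part (i), a maximin rule has a share $s\in V$ with $0\le s\le1$. The highest welfare available with that share is
$$
N\sum_{x\notin S}p_x\big(\tfrac12-|s(x)-\tfrac12|\big)+(2-c)\,\mathbb E[s].
$$
Fix $c\in\{1,3\}$ and let $N\to\infty$. Comparison with $s=1/2$ shows that every limit point of maximizers equals $1/2$ outside $S$. Comparison with any other feasible share having this property shows that the limit point maximizes $(2-c)\mathbb E[s]$ among them. These shares are $1/2+te$ with $|t|\le t_0=1/(2\max_x|e(x)|)$. All maximizers therefore converge to $1/2+t_0e$ when $c=1$ and to $1/2-t_0e$ when $c=3$. For large $N$, a stratum with $e(x)<0$ has a larger share under every maximin rule at cost 3 than under every maximin rule at cost 1. ∎

**Proof of Proposition 2.4.** Define
$$
J(\pi)=\inf_{m\in\mathcal M}\{W(\pi,m)+\mathbb E[am]\},\qquad \Psi(m)=\mathbb E[\phi_X(m(X))+am].
$$
Then $I(\pi,\pi_0)=J(\pi)-\mathbb E[\pi_0D]$. Since $W(\pi,m)\le\mathbb E[\phi_X(m(X))]$, every rule has $J(\pi)\le\inf_{\mathcal M}\Psi$. It suffices to show that the rule (2) has $J\ge\Gamma_a(\lambda)$ and that $\max\Gamma_a=\inf_{\mathcal M}\Psi$.

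Fix any $\lambda$, put $y=a+\lambda^{\mathsf T}h$, and let $s$ be given by (2). Define the censored conditional quantile
$$
t^*(x)=\inf\{t\in[l(x),u(x)]:\ \Pr(D>t\mid X=x)\le y(x)\},
$$
with value $u(x)$ if the set is empty. This function is measurable. If $y<\underline s$, then $s=\underline s$ and $t^*=u$. If $y>\overline s$, then $s=\overline s$ and $t^*=l$. Otherwise $s=y$. In all three cases,
$$
\Pr(D>t^*\mid X)\le s\le\Pr(D\ge t^*\mid X),\qquad (y-s)(t-t^*)\ge0\ \text{ for }t\in[l,u].
$$
Let $\pi$ be the rank rule with share $s$, and write $T=\mathbb E[\pi D\mid X]$. The first display shows that $\pi$ treats everyone with $D>t^*$ and no one with $D<t^*$. Thus $T=\phi_X(t^*)+st^*$, while $T\le\phi_X(t)+st$ for every $t$. For $t\in[l,u]$, it follows that
$$
\phi_X(t)+yt\ \ge\ T+(y-s)t\ \ge\ \phi_X(t^*)+yt^*. \tag{5}
$$
Hence $t^*$ attains the minimum defining $H_X(y)$. For $m\in\mathcal M$, the second inequality in (5) gives
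$$
W(\pi,m)+\mathbb E[am]=\mathbb E[T+(y-s)m]-\lambda^{\mathsf T}\mathbb E[hm]\ge\Gamma_a(\lambda).
$$

For the second claim, define
$$
v(d)=\inf\{\Psi(m):\ l\le m\le u,\ \mathbb E[hm]=d\}.
$$
This function is convex and is finite exactly on $\mathcal C=\{\mathbb E[hm]:l\le m\le u\}$. The point $\mathbb E[hm^\dagger]$ lies in the relative interior of $\mathcal C$. Otherwise it would maximize a linear function $\beta^{\mathsf T}d$ that is not constant on $\mathcal C$. But a function strictly between $l$ and $u$ maximizes $\mathbb E[\beta^{\mathsf T}h\,m]$ only if $\beta^{\mathsf T}h=0$, which makes the linear function constant.

The relative interiors of $\mathcal C$ and $\mathcal A$ therefore meet. Under this condition, Fenchel's duality theorem (Rockafellar, 1970, Theorem 31.1) gives
$$
\inf_{d\in\mathcal A}v(d)=\max_\lambda\Big[\inf_d\{v(d)+\lambda^{\mathsf T}d\}-\max_{d\in\mathcal A}\lambda^{\mathsf T}d\Big],
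$$
with the maximum attained. The left side is $\inf_{\mathcal M}\Psi$. The inner infimum on the right equals $\inf_{l\le m\le u}\mathbb E[\phi_X(m)+ym]$, which is $\mathbb E[H_X(y)]$ by (5). The right side is thus $\max\Gamma_a$. ∎

**Proof of Proposition 2.5.** (i) In each cell, the affine function
$$
t\mapsto\pi^\circ(D-t)+\pi^\circ(1-\pi^\circ)(u-l)
$$
agrees with $(D-t)_+$ at $t=l$ and $t=u$. This is checked directly in the cases $D<l$, $l\le D\le u$ and $D>u$. By convexity, it lies above $(D-t)_+$ on $[l,u]$. Since $(D-t)_+\ge\pi^\circ(D-t)$, the gap is at most $(u-l)/4$. Taking expectations at $t=m(X)$ gives
$$
0\le K+W(\pi^\circ,m)-\mathbb E(\tau_m-c)_+\le\tfrac14\,\mathbb E\big[(u-l)\mathbf 1\{l<m<u\}\big]. \tag{6}
$$
The first inequality in (3) follows.

For the second, I use the extreme-point argument of Lindenstrauss (1966); Aubin and Ekeland (1976) bound duality gaps in a similar way. Fix $\pi$ and $m\in\mathcal M$. The set
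$$
\{m':\ l\le m'\le u,\ \mathbb E[hm']=\mathbb E[hm]\}\subseteq\mathcal M
$$
is convex and weak-* compact in $L^\infty(F_X^\star)$. The continuous affine function $W(\pi^\circ,\cdot)-W(\pi,\cdot)$ attains its maximum over this set at an extreme point $m^*$.

Suppose that $\{l<m^*<u\}$ contains disjoint sets $B_1,\dots,B_{L+1}$ of positive probability. There is then a nonzero vector $\beta\in[-1,1]^{L+1}$ for which
$$
g=\min(m^*-l,\ u-m^*)\sum_k\beta_k\mathbf 1_{B_k}
$$
satisfies the $L$ equations $\mathbb E[hg]=0$. Both $m^*+g$ and $m^*-g$ belong to the set, contradicting extremality. Up to a null set, $\{l<m^*<u\}$ therefore consists of at most $L$ atoms, and the right side of (6) at $m^*$ is at most $\eta$. Hence
$$
\operatorname{Reg}(\pi)\ge K+W(\pi^\circ,m^*)-W(\pi,m^*)-\eta\ge K+W(\pi^\circ,m)-W(\pi,m)-\eta.
$$
Taking the supremum over $m$ completes the proof of (3).

(ii) Let $\widetilde\pi$ be the stated rule. By (3) and Proposition 2.4, every rule $\pi$ satisfies
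$$
\operatorname{Reg}(\widetilde\pi)\le K-I(\widetilde\pi,\pi^\circ)\le K-I(\pi,\pi^\circ)\le\operatorname{Reg}(\pi)+\eta.
$$
When $\eta=0$, the value follows from (3) and the maximum in Proposition 2.4.

(iii) Given positive integers $n_x$, take stratum probabilities proportional to them. Let $D=0$, $l=-1$, $u=1$, $h=1$ and $\mathcal A=\{0\}$. For any rule, the regrets at $m$ and $-m$ average to $\mathbb E|m|/2$. The rule $\pi=1/2$ has exactly this regret at every $m\in\mathcal M$. The minimax regret is therefore $\max_{\mathcal M}\mathbb E|m|/2$. It equals $1/2$ if and only if the integers can be divided into two sets with equal sums, which is the NP-complete Partition problem. ∎

**Proof of Proposition 2.6.** The bound on $\Delta$ gives $\underline s=0$, $\overline s=1$ and
$$
a(x)=s_{\pi^\circ}(x)=\frac12+\frac{\mathbb E[\Delta\mid X=x]-c-\delta}{2M}.
$$
For a maximizer $\lambda$ of $\Gamma_a$, the function $y=a+\lambda$ thus varies over an interval of length $\omega/(2M)$.

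By (5), $\Gamma_0(k)=\int_{1-k}^1\{q(r)-c\}\,dr$ for $k\in[0,1]$. The function $\Gamma_0$ has slope $M$ below zero and slope $-M$ above one. Since $\Pr\{q(R)=c\}=0$, its unique maximizer is $\kappa_c$.

Suppose that $y\ge\kappa_c+\rho$ almost surely for some $\rho>0$. Concavity of each $H_x$ gives
$$
\Gamma_a(\lambda)-\Gamma_a(\lambda-\rho)\le\Gamma_0(\kappa_c+\rho)-\Gamma_0(\kappa_c)<0,
$$
contradicting the choice of $\lambda$. The symmetric argument rules out $y\le\kappa_c-\rho$ almost surely. Hence $\kappa_c$ lies between the essential infimum and supremum of $y$, and $|y-\kappa_c|\le\omega/(2M)$. Censoring to $[0,1]$ preserves this bound. Rank rules with shares $s$ and $s'$ are at $L^1$ distance $\mathbb E|s-s'|$, which proves the result. ∎

**Proof of Proposition 3.1.** The estimated rank is uniform given $X$, so $\widehat\pi$ has a constant share $\widehat\kappa$. Proposition 2.2(iii) gives the lower bound. Let $\widehat W$ denote expression (4) evaluated at the estimates. Applying the same proposition to the estimates gives $\widehat W(\widehat\pi)\ge\widehat W(\pi_c^*)$. Therefore
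$$
\begin{aligned}
G(c)-W(\widehat\pi,m)&\le(\widehat W-W)(\widehat\pi)-(\widehat W-W)(\pi_c^*)\\
&=(\widehat\kappa-\kappa_c)(\widehat{\bar\tau}-\bar\tau)+\mathbb E\big[(\widehat\pi-\pi_c^*)(\varepsilon-\mathbb E[\varepsilon\mid X])\big].
\end{aligned}
$$
Both $|\widehat\kappa-\kappa_c|$ and $|\widehat\pi-\pi_c^*|$ are at most one. ∎
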